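\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Sliced quantization on Hilbert spaces]{Quantization in sliced Wasserstein distance on Hilbert spaces: beyond the empirical rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Independent samples approximate a boundedly supported probability measure on a separable Hilbert space at rate $n^{-1/(2p)}$ in sliced Wasserstein distance of order $p$. Whether well-chosen points can do better depends on the law of the directions. If this law is Gaussian or a Gaussian surface measure, we show that every such measure has an $n$-point approximation with error $O(n^{-\min\{1/2,\,p_0/(2p)\}})$, where $p_0>1$ is an absolute constant. This improves the exponent for every $p>1$. For $1<p\le p_0$ it is the parametric rate, whose exponent is optimal in infinite dimensions. Our $p_0$ is close to $1$ and is not made explicit. In contrast, we construct a strictly positive law of directions on the infinite dimensional sphere, and a measure on the unit ball, for which no $n$-point measure improves on $n^{-1/(2p)}$ by more than a power of $\log n$.
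\end{abstract}
\maketitle

\section{Introduction}

Let $X$ be a separable Hilbert space and $p\in[1,\infty)$. Given a law $\sigma$ of directions in $X$, called the reference measure, the sliced Wasserstein distance between $\mu,\nu\in\mathcal P_p(X)$ is
\[
SW_p^\sigma(\mu,\nu)=\Big(\int_X W_p^p(\hat\mu_\theta,\hat\nu_\theta)\,\sigma(\dd\theta)\Big)^{1/p},
\]
where $\hat\mu_\theta$ is the image of $\mu$ under $x\mapsto\ip\theta x$. Han \cite{Han} introduced it in infinite dimensions for strictly positive measures on the unit sphere $S$. The main example there is the surface measure $\gamma_S$ of a nondegenerate centered Gaussian measure $\gamma$. Versions on Banach spaces appear in \cite{PB,Wang}.

A principal reason for slicing is that finitely many points describe a measure at a rate that does not depend on the dimension. Under a moment of order greater than $2p$, the empirical measure has expected error $O(n^{-1/(2p)})$; see \cite{Han}, and \cite{Nad,MBW} for $\R^d$. This is the parametric rate only when $p=1$. For independent samples it cannot be improved, as a measure with two atoms shows: an error of $n^{-1/2}$ in the weights must be carried across the gap between them.

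The faster rates we know of need an additional assumption. They hold when a functional of the projected densities is finite \cite{MBW}, or when $\mu$ is log-concave \cite{NSGK}, and both conditions exclude gaps. Classical quantization \cite{GL} gives $n^{-1/d}$ in $\R^d$, which is lost as $d\to\infty$. Quantizing every slice separately is much more accurate \cite{ALHK}, but it does not produce a measure on $X$.

A measure with two atoms is of course easy to approximate if we may choose the points. This raises the question of whether $n^{-1/(2p)}$ is the price of independent sampling or the true complexity of measures on $X$. We show that the answer depends on the reference measure.

For $\sigma=\gamma$ and $\sigma=\gamma_S$, every probability measure $\mu$ with bounded support admits points $x_1,\dots,x_n$ such that
\begin{equation}\label{eq:intro}
SW_p^\sigma\Big(\mu,\frac1n\sum_{i=1}^n\delta_{x_i}\Big)\le Cn^{-\alpha(p)},\qquad \alpha(p)=\min\Big\{\frac12,\frac{p_0}{2p}\Big\},
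\end{equation}
where $p_0>1$ is an absolute constant; see Theorem~\ref{thm:main}. No density, connectedness or finite dimensionality is assumed. If weights are allowed, a moment of any order greater than $p$ replaces bounded support. For $1<p\le p_0$ the exponent $1/2$ is optimal in infinite dimensions (Theorem~\ref{thm:half}). On the other hand, for a suitable strictly positive measure on $S$, the exponent $1/(2p)$ is optimal among \emph{all} $n$-point approximations (Theorem~\ref{thm:bad}).

Our argument gives a value of $p_0$ that is very close to $1$. For larger $p$, and in particular for $p=2$, \eqref{eq:intro} improves the exponent but does not identify the best one.

The points in \eqref{eq:intro} come from stratified sampling, a standard device in discrepancy theory \cite{BC}. The usual analysis needs strata of polynomially small diameter, and these do not exist in infinite dimensions. We prove instead that a Gaussian projection seldom has a gap close to the points of a large separated set (Theorem~\ref{thm:gap}). Such a gap has to survive at every scale at which the set branches. At each of these scales it costs relative entropy in proportion to the entropy of the branching, and the costs add up.

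The estimate at one scale is in the spirit of the work of Sudakov, Diaconis--Freedman and Klartag on typical projections \cite{Sud,DF,Kla}. Adding entropy over scales is familiar from projection theorems for fractals \cite{HS}. We carry this out with F\"ollmer's drift \cite{Fol,Leh} and the metric Ramsey theorem \cite{BLMN,MN}.

Section~\ref{sec:ref} records three properties of the reference measures. Section~\ref{sec:gap} proves the estimate on gaps. Section~\ref{sec:approx} contains the approximation theorem and the two lower bounds.

\subsection{Notation}
The norm of $X$ is $\|\cdot\|$. The covariance $Q$ of $\gamma$ is injective and of trace class, and we put $|x|=\ip{Qx}x^{1/2}$. On every finite dimensional subspace with the norm $|\cdot|$, a direction $\theta\sim\gamma$ acts as a standard Gaussian vector. Balls are closed. We write $\mathcal A_n$ for the set of probability measures on $X$ with at most $n$ atoms. The positive constants $c,C$ may change from line to line.

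\section{Gaussian reference measures}\label{sec:ref}

When $\dim X=\infty$, the normalized surface measure $\gamma_S$ of \cite{Han} is the limit, as $\epsilon\to0$, of $\gamma$ conditioned on $S^\epsilon=\{1-\epsilon\le\|\theta\|\le1+\epsilon\}$. The limit is taken against bounded uniformly continuous functions, and $\gamma(S^\epsilon)/\epsilon$ has a positive limit.

\begin{lemma}\label{lem:ref}
Let $\sigma\in\{\gamma,\gamma_S\}$. The following hold with constants that are independent of $Q$ when $\sigma=\gamma$, and may depend on $Q$ when $\sigma=\gamma_S$.
\begin{enumerate}
\item[(P1)] $\sigma\{|\ip\theta x|>s|x|\}\le Ce^{-s^2/4}$ for all $x\in X$ and $s>0$.
\item[(P2)] $|\int e^{i\ip\theta x}\sigma(\dd\theta)|\le C_m(1+|x|)^{-m}$ for all $x\in X$ and $m\ge1$.
\item[(P3)] For $g\in(0,1)$, one can couple $\theta\sim\sigma$ with $\tilde\theta$ so that $\|\tilde\theta-\theta\|\le g$ and the law of $\tilde\theta$ is at most $Cg^{-2}\gamma$.
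\end{enumerate}
\end{lemma}

\begin{proof}
Only $\gamma_S$ needs an argument. Use coordinates in an eigenbasis of $Q$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Write $\theta=(\theta',\theta'')$, where $\theta'$ consists of the first two coordinates. Under $\gamma$, the variable $\|\theta'\|^2$ has a bounded density, so $\gamma(S^\epsilon\mid\theta'')\le C\epsilon$. Hence the law of $\theta''$ under $\gamma_S$ is at most $C$ times its law under $\gamma$.

Since $|\ip{\theta'}{x'}|\le C|x|$ on $S$, (P1) follows. For (P3), add to $\theta'$ an independent uniform point of the disc of radius $g$. Given $\theta''$, the result has density at most $g^{-2}$. It lies in the disc of radius $2$, where the Gaussian density is bounded below.

For (P2), a Gaussian integration gives
\[
\Big|\int e^{i\ip\theta x+i\tau\|\theta\|^2}\gamma(\dd\theta)\Big|\le\prod_k(1+4\tau^2\lambda_k^2)^{-1/4}\exp\Big(-\frac{|x|^2}{2+8\lambda_1^2\tau^2}\Big).
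\]
The product decays faster than every power of $\tau$. Thus the integral of the right side over $\tau\in\R$ is at most $C_m(1+|x|)^{-m}$. Fourier inversion in $\tau$, evaluated at $\|\theta\|^2=1$, proves (P2).
\end{proof}

\section{Gaps of projected measures}\label{sec:gap}

In this section $\theta\sim\gamma$, distances refer to $|\cdot|$, and constants are absolute unless stated otherwise. For a probability measure $\nu$ and $t\in\R$, consider the random quantities
\[
m(\ell)=\nu\{y:|\ip\theta y-t|\le\ell\},\qquad G(\lambda)=\int e^{-|\ip\theta y-t|/\lambda}\,\nu(\dd y).
\]
The next theorem says that if $\nu$ is spread over many balls of radius $\rho$, then projected mass near $t$ persists down to scales much smaller than $\rho$.

\begin{theorem}\label{thm:gap}
There are $a,c_*,g_*\in(0,1/20)$ with the following property. Let $\nu$ be a probability measure on $\{|x|\le1\}$ that gives mass at most $1/k$ to every ball of radius $\rho$. Suppose that $k^{-c_*}\le g\le g_*$ and $g^{1/3}\le\rho\le1$, and set $K=\sqrt{a\log(1/g)}$. Then for every $t\in\R$,
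\[
\PP\big(m(K\rho)\ge3g^a,\ G(g)<g^{6/5}\big)\le g^8 .
\]
\end{theorem}

Until the last step of the proof we deal with finite sets. We therefore work in a Euclidean space of arbitrary finite dimension, with scalar product $x\cdot y$ and a standard Gaussian vector $\theta$.

\subsection{Trees}
By \cite{MN}, there is $\Gamma\ge2$ such that every metric space with $M$ points has a subset of at least $M^{0.9}$ points carrying an ultrametric that lies between the original distance and $\Gamma/2$ times that distance.

\begin{definition}
Let $\rho\le1$, $r_i=2^i\rho$ and $I=\lceil\log_2(\Gamma/\rho)\rceil$. A set $T$ of $N$ points is a $\rho$-tree if it has nested partitions $\mathcal C_0,\dots,\mathcal C_I$, running from the singletons to $\{T\}$, such that for $1\le i\le I$:
\begin{enumerate}
\item cells of $\mathcal C_i$ have diameter at most $r_i$;
\item distinct cells of $\mathcal C_{i-1}$ are at distance at least $r_i/\Gamma$;
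\item each cell of $\mathcal C_i$ contains at most $e^{b_i}$ cells of $\mathcal C_{i-1}$, called its children, where $\sum_ib_i\le2\log N$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:tree}
There is $c>0$ such that, for $M\ge1/c$ and $M^{-c}\le\rho\le1$, any $M$ points of the unit ball with mutual distances greater than $\rho$ contain a $\rho$-tree of at least $M^{0.8}$ points.
\end{lemma}

\begin{proof}
Pass to the ultrametric subset. Its ultrametric balls $C_i(x)$ of radius $r_i$ form nested partitions that satisfy (1) and (2). Classify the points by the nondecreasing sequence $k_i=\lfloor\log_2\#C_i(x)\rfloor$, $0\le i\le I$. For small $c$, the number of such sequences is at most $\binom{I+1+\lfloor\log_2M\rfloor}{I+1}\le M^{0.1}$. Restrict the partitions to a largest class, which has $N\ge M^{0.8}$ points. We may take $b_i=(k_i-k_{i-1}+1)\log2$, and then $\sum b_i\le\log M+I\le2\log N$.
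\end{proof}

\subsection{One scale}
We first find, inside a large separated set, a subset whose one dimensional marginals are all narrow.

\begin{lemma}\label{lem:cloud}
There is $c_1\in(0,1)$ with the following property. Let $D\ge1/c_1$, and let $F$ be a finite set of at least $e^D$ points of the unit ball with mutual distances at least $1/\Gamma$. Then there are a nonempty $P\subset F$ and a point $y_P$ such that the vectors $\xi_y=y-y_P$, $y\in P$, lie in the unit ball, and the uniform measure $\nu_P$ on $P$ satisfies
\begin{equation}\label{eq:cloud}
\nu_P(|\xi|\ge c_1)\ge\tfrac12,\qquad \nu_P(|v\cdot\xi|>s|v|)\le2e^{-c_1Ds^2}\quad\text{for all $v$ and all $s>0$.}
\end{equation}
\end{lemma}

\begin{proof}
Put $R_0=1/(4\Gamma)$ and $D'=D/(2\log(1/R_0))$. Choose a ball $B(y_P,R)$ with $R\in[R_0,1]$ that maximizes $R^{-D'}\#(F\cap B(y_P,R))$, and let $P$ be its intersection with $F$. The maximum is at least $e^D$. A ball of radius less than $2R_0$ contains at most one point of $F$, so its value is at most $e^{D/2}$. Thus $R\ge2R_0$.

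By maximality, every ball of radius $sR$ with $s\in[1/2,1]$ has $\nu_P$-measure at most $s^{D'}$. In particular $\nu_P(|\xi|\le R/2)\le2^{-D'}$. For $|v|=1$ and $s\in[0,1]$, the set $\{v\cdot\xi\ge sR\}$ lies in a ball of radius $R\sqrt{1-s^2}$. Its measure is therefore at most $\max\{1/2,\sqrt{1-s^2}\}^{D'}\le e^{-D's^2/2}$.
\end{proof}

We call such a set $P$ a \emph{$D$-cloud}. The projection of a cloud retains Gaussian features even when the direction is displaced by a small multiple of $\sqrt D$. It is essential that $A$ below does not depend on $L$.

\begin{lemma}\label{lem:one}
There are $A,K_0\ge6$ such that for every $L\ge1$ there are $\varepsilon\in(0,1)$ and $D_0\ge1/\varepsilon$ with the following property. Let $P$ be a $D$-cloud with $D\ge D_0$. Fix $o:P\to[0,1]$ and $1\le h\le\sqrt{\varepsilon D}$, and let $Z$ be standard Gaussian. With probability at least $0.99$, for all $|V|\le\sqrt{\varepsilon D}$ and all $\tau\in\R$, the values $z_y=\tau+o_y+(Z+V)\cdot\xi_y$ satisfy
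\begin{align}
Le^{Ah^2}\nu_P(|z|\le h/L)&\ge100&&\text{if }|\tau|\le K_0h,\label{eq:near}\\
e^{-h^2}\int e^{-h|z|}\,\dd\nu_P&\ge100\,\nu_P(|z|\le h)&&\text{if }|\tau|>K_0h.\label{eq:far}
\end{align}
\end{lemma}

\begin{proof}
By Markov's inequality, $\int e^{(Z\cdot\xi)^2/4}\dd\nu_P\le300$ with probability at least $0.995$. Take $\varepsilon\le c_1$. On this event \eqref{eq:cloud} gives $\nu_P(|z-\tau|\ge s)\le Ce^{-s^2/C}$, uniformly in $V$. If $K_0$ is large and $|\tau|>K_0h$, then
\[
\nu_P(|z|\le h)\le Ce^{-\tau^2/(4C)},\qquad\int e^{-h|z|}\dd\nu_P\ge\tfrac12e^{-2h|\tau|}.
\]
These bounds imply \eqref{eq:far} for a large absolute $K_0$, which we now fix.

Choose an $h/(4L)$-net $(\tau_l)$ of $[-K_0h,K_0h]$ with at most $10K_0L$ points. By the first part of \eqref{eq:cloud}, the random variable $\nu_P(|\tau_l+o+Z\cdot\xi|\le h/(4L))$ has mean at least $q=e^{-C_1h^2}/L$, with $C_1$ absolute. It is at most $1$, so the set $B_l$ of those $Z$ for which it is at least $q/2$ has probability at least $q/2$.

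We use Gaussian concentration in the form $\E e^{\operatorname{dist}(Z,B)^2/4}\le1/\PP(Z\in B)$ \cite{Mau}. Take $\varepsilon D_0\ge\log(4000K_0L^2)$. Since $h^2\le\varepsilon D$, with probability at least $0.995$ there is, for every $l$, a point $Z_l\in B_l$ with $|Z-Z_l|\le C\sqrt{\varepsilon D}$. By \eqref{eq:cloud},
\[
\nu_P\Big(|(Z+V-Z_l)\cdot\xi|>\frac h{2L}\Big)\le2\exp\Big(-\frac{ch^2}{L^2\varepsilon}\Big)\le\frac q4
\]
if $\varepsilon$ is small in terms of $L$. Choosing $\tau_l$ nearest to $\tau$, we obtain $\nu_P(|z|\le h/L)\ge q/4$. This is \eqref{eq:near} with $A=C_1+6$.
\end{proof}

\subsection{Adding the scales}
For $L,j\ge1$ and $\ell>0$ define
\[
\psi(z)=Le^{Aj}\one_{\{|z|\le\ell/L\}}+e^{-j}e^{-j|z|/\ell},\qquad
\Omega(\ell,j)=\Big\{\theta:\int\psi(\theta\cdot y-t)\,\nu(\dd y)\le2m(\ell)\Big\}.
\]
On this event the projected mass drops sharply below the scale $\ell$, while its growth above that scale is controlled.

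\begin{lemma}\label{lem:multi}
For every $L\ge1$ there is $c_L>0$ with the following property. Let $\nu$ be uniform on a $\rho$-tree $T$ with $N$ points, where $\log N\ge1/c_L$ and $\rho\ge N^{-c_L}$. If $j\ge1$ and $(\ell/\rho)^2\le\min\{j,c_L\log N\}$, then
\[
\beta:=\E\big[m(\ell)\one_{\Omega(\ell,j)}\big]\le N^{-c_L}.
\]
\end{lemma}

\begin{proof}
Suppose that $\beta>N^{-c_L}$, with $c_L\le1/10$ small. Take $\varepsilon$ and $D_0$ from Lemma~\ref{lem:one}.

\emph{Change of measure.} Let $W$ be a Brownian motion with $\theta=W_1$, and let $x$ be an independent uniform point of $T$. Let $\QQ$ be their joint law conditioned on the event $\{\theta\in\Omega(\ell,j),\ |\theta\cdot x-t|\le\ell\}$, which has probability $\beta$. In the rest of this proof, expectations and Shannon entropies refer to $\QQ$.

Given $W$, the point $x$ is uniform on $U=\{y\in T:|\theta\cdot y-t|\le\ell\}$. Since $\E[N/\#U]\le1/\beta$, Jensen's inequality gives $H(x\mid W)\ge\log(\beta N)$. Write $C_i(x)$ for the cell of $\mathcal C_i$ containing $x$. By the chain rule,
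\begin{equation}\label{eq:chain}
\sum_iH_i\ge0.9\log N,\qquad H_i:=H\big(C_{i-1}(x)\mid W,C_i(x)\big)\le b_i .
\end{equation}

F\"ollmer's theorem \cite{Fol,Leh} represents a law of finite relative entropy on Wiener space as that of a Brownian motion plus an adapted drift, whose expected energy is twice that entropy. Apply it conditionally on $x$. It gives a Brownian motion $B$, in the filtration generated by $x$ and the past of $W$, such that
\begin{equation}\label{eq:energy}
W_s=B_s+\int_0^su_r\,\dd r,\qquad\E\int_0^1|u_s|^2\dd s\le2\log(1/\beta)\le2c_L\log N.
\end{equation}
For $w\in(0,1]$ put $V(w)=w^{-1}\int_{1-w^2}^1u_s\,\dd s$.

\emph{Active levels.} Set
\[
D_i=b_i/20,\qquad h_i=\sqrt{\min\{j,\varepsilon D_i\}},\qquad w_i=\ell/(h_ir_i).
\]
Call $i$ active if $H_i\ge b_i/4$, $D_i\ge D_1$ and $w_i\le1$, where $D_1\ge\max\{D_0,1/c_1\}$ is a large constant depending only on $L$.

Levels that violate the first condition contribute at most $\frac12\log N$ to \eqref{eq:chain}. Those that violate the second contribute at most $20D_1I$. If $w_i>1$, then $h_i<\ell/r_i\le\sqrt j$, so $\varepsilon D_i<(\ell/r_i)^2$. Such levels contribute at most $20\varepsilon^{-1}(\ell/\rho)^2$. For small $c_L$ we conclude that
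\begin{equation}\label{eq:active}
\sum_{i\text{ active}}b_i\ge0.3\log N.
\end{equation}
We claim that every active level satisfies
\begin{equation}\label{eq:claim}
\E|V(w_i)|^2\ge\varepsilon b_i/200.
\end{equation}

\emph{Construction of clouds.} Fix an active $i$, and drop it from $b,D,h,r,w$. Put $Y=W_{1-w^2}$, $V=V(w)$ and $\delta=wr=\ell/h$. Then
\[
\theta=Y+w(Z+V),
\]
where $Z$ is standard Gaussian and independent of $(x,Y)$.

In each cell $C\in\mathcal C_i$ fix a point $y_C$, and split $C$ into the slabs $C^k=\{y\in C:\lfloor Y\cdot y/\delta\rfloor=k\}$. As long as the unused points of $C^k$ meet at least $e^D$ children of $C$, select one unused point from each of these children. Apply Lemma~\ref{lem:cloud} to the selected points, after the rescaling $y\mapsto(y-y_C)/r$, and declare the resulting cloud used. With fixed rules for these choices, we obtain disjoint clouds that depend only on $Y$. In each slab the unused points lie in fewer than $e^D$ children, which we call leftover children.

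For $y$ in a cloud $P\subset C^k$ we have
\[
(\theta\cdot y-t)/\delta=\tau+o_y+(Z+V)\cdot\xi_y,\qquad o_y=Y\cdot y/\delta-k,
\]
where $\tau$ does not depend on $y$. Call $P$ balanced if $\sum_{y\in P}\psi(\theta\cdot y-t)\ge100\,\#(P\cap U)$. This property is determined by $W$. Since $\theta\in\Omega(\ell,j)$, the sum of $\psi$ over all of $T$ is at most $2\#U$. Hence
\begin{equation}\label{eq:balanced}
\QQ(x\text{ lies in a balanced cloud})\le0.02.
\end{equation}

\emph{Proof of the claim.} Let $\mathcal G$ be the event on which:
\begin{itemize}
\item $|V|^2\le\varepsilon D$ and $|Z\cdot(x-y_C)|\le3r$, where $C=C_i(x)$;
\item if $x$ lies in a cloud, then $|Z\cdot\xi_x|\le3$ and the conclusion of Lemma~\ref{lem:one} holds for that cloud.
\end{itemize}
Because $Z$ is independent of $(x,Y)$, we have $\QQ(\mathcal G^c)\le\QQ(|V|^2>\varepsilon D)+0.02$.

On $\mathcal G$, a cloud containing $x$ is balanced. If $|\tau|\le K_0h$, this follows from \eqref{eq:near} and $h^2\le j$. Suppose that $|\tau|>K_0h$. Since $x\in U$, we have $|\tau|\le h+4+\sqrt{\varepsilon D}$, which excludes $h^2=\varepsilon D$. So $h^2=j$, and \eqref{eq:far} applies.

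Next observe that
\[
\frac{Y\cdot x}\delta=\frac{t-(\theta-Y)\cdot y_C}\delta+\frac{\theta\cdot x-t}\delta-(Z+V)\cdot\frac{x-y_C}r.
\]
The first term on the right is a function of $(W,C)$. On $\mathcal G$ the slab index of $x$ is within $6\sqrt D$ of it. List the leftover children of all slabs in this range. The list is determined by $(W,C)$ and has at most $13\sqrt D\,e^D$ entries. By \eqref{eq:balanced}, the probability $f$ that $C_{i-1}(x)$ is not on the list is at most $\QQ(|V|^2>\varepsilon D)+0.04$. Fano's inequality gives, for large $D_1$,
\[
b/4\le H_i\le\log2+\log(13\sqrt D\,e^D)+fb\le b/10+fb.
\]
Therefore $\QQ(|V|^2>\varepsilon D)\ge0.1$, which proves \eqref{eq:claim}.

\emph{Summation.} Group the active levels according to the interval $(2^{-l-1},2^{-l}]$ that contains $w_i$. In each group at most one level has $h_i^2=j$. For the others, $b_i=20\ell^2/(\varepsilon w_i^2r_i^2)$ is within a factor $4$ of a geometric sequence of ratio $1/4$. Thus the sum of the $b_i$ in a group is at most $7$ times the largest one. Select a level with largest $b_i$ from each nonempty group.

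Let $e_l$ be the integral of $|u_s|^2$ over $[1-4^{-l},1-4^{-l-1}]$. For $w\in(2^{-l-1},2^{-l}]$, Cauchy--Schwarz gives $|V(w)|\le2\sum_{k\ge0}2^{-k}\sqrt{e_{l+k}}$. Young's convolution inequality, together with \eqref{eq:energy}, \eqref{eq:active} and \eqref{eq:claim}, now yields
\[
\frac{0.3\,\varepsilon}{1400}\log N\le\sum_{i\text{ selected}}\E|V(w_i)|^2\le16\,\E\int_0^1|u_s|^2\dd s\le32c_L\log N.
\]
This is a contradiction for small $c_L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
We choose first $L=2^{20q}$ with a large integer $q\ge2(A+3)$, then $a$ and $c_*$ small, and finally $g_*$ small.

\emph{Trees.} Let $\nu$ be uniform on a $\rho$-tree with $N\ge k^{1/10}$ points. We show that
\begin{equation}\label{eq:treegap}
\PP\big(m(K\rho)\ge g^a,\ G(g)<g^{9/8}\big)\le g^{10}.
\end{equation}
For $\lambda>0$ put $j=j(\lambda)=\lceil\log(G(2\lambda)/G(\lambda))\rceil+2$ and $\ell=2\lambda j$. Then $G(\lambda)\le m(\ell)+e^{-j}G(2\lambda)$ and $e^{-j}G(2\lambda)\le e^{-2}G(\lambda)$. Hence
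\[
m(\ell)\ge\tfrac12G(\lambda)\ge e^{-j}G(2\lambda).
\]
The last expression is the integral of the second term of $\psi$. If $\theta\notin\Omega(\ell,j)$, it follows that $Le^{Aj}m(\ell/L)\ge m(\ell)$, and so
\begin{equation}\label{eq:step}
G(\lambda/L)\ge e^{-2j}m(\ell/L)\ge L^{-1}e^{-(A+3)j}G(\lambda).
\end{equation}
In that case the $q$ nonnegative numbers $\log(G(2\lambda')/G(\lambda'))$, for $\lambda'=2^i\lambda/L$ and $0\le i<q$, have sum at most $(A+3)j+20q$. One of these scales therefore satisfies
\begin{equation}\label{eq:next}
\lambda/L\le\lambda'\le L^{-19/20}\lambda,\qquad j(\lambda')\le j/2+23.
\end{equation}

Assume that $m(K\rho)\ge g^a=e^{-K^2}$, and start from $\lambda_0=\rho/(20K)$. Then $G(\lambda_0)\ge e^{-21K^2}$ and $j(\lambda_0)\le25K^2$. Define $\lambda_{l+1}$ from $\lambda_l$ by \eqref{eq:next}. Stop when $\lambda_l\le g$ or $\theta\in\Omega(2\lambda_lj_l,j_l)$, where $j_l=j(\lambda_l)$. At every index reached,
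\[
j_l\le\min\{25K^2,\ 25K^22^{-l}+46\},\qquad l\le1+\frac{20\log(1/g)}{19\log L}.
\]
By \eqref{eq:step} and our choice of constants,
\[
G(\lambda_l)\ge L^{-l}\exp\big(-21K^2-(A+3)(50K^2+46l)\big)\ge g^{9/8}.
\]

Thus on the event in \eqref{eq:treegap} we stop with $\lambda_l>g$. Then $\theta\in\Omega(\ell,j)$ and $m(\ell)\ge g^{9/8}/2$ for one of at most $C\log^2(1/g)$ deterministic pairs $(\ell,j)$. All these pairs satisfy $(\ell/\rho)^2\le j\le25K^2$. Since $g\ge N^{-10c_*}$, Lemma~\ref{lem:multi} applies to them. Markov's inequality bounds the probability by $C\log^2(1/g)\,g^{-9/8}N^{-c_L}\le g^{10}$.

\emph{General measures.} Draw $M=\lceil k^{1/4}\rceil$ independent points from $\nu$. With probability at least $1-M^2/k$, their mutual distances exceed $\rho$. In that case Lemma~\ref{lem:tree} lets us remove disjoint $\rho$-trees, each with at least $k^{1/10}$ points, until fewer than $\sqrt M$ points remain. Averaging over the sample writes $\nu$ as a mixture of probability measures. Apart from a fraction $Ck^{-1/8}$, its components are uniform measures on such trees.

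Let $f(\theta)$ be the fraction of components that are not of this form or for which the event in \eqref{eq:treegap} occurs. Then $\E f\le g^{10}+Ck^{-1/8}\le g^9$, so $\PP(f>g^a)\le g^8$. Suppose that $f\le g^a$ and that $m(K\rho)\ge3g^a$ for $\nu$. A fraction at least $2g^a$ of the components have $m(K\rho)\ge g^a$. A fraction at least $g^a$ therefore have $G(g)\ge g^{9/8}$. For $\nu$ this gives $G(g)\ge g^{a+9/8}\ge g^{6/5}$.
\end{proof}

\section{Approximation via stratified empirical measures}\label{sec:approx}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $p_0>1$ with the following property. Let $p\ge1$, $\alpha(p)=\min\{1/2,p_0/(2p)\}$ and $\sigma\in\{\gamma,\gamma_S\}$. Let $\mu$ be a probability measure on $\{\|x\|\le R\}$. For every $n\ge1$ there are $x_1,\dots,x_n\in\operatorname{supp}\mu$, not necessarily distinct, such that
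\[
SW_p^\sigma\Big(\mu,\frac1n\sum_{i=1}^n\delta_{x_i}\Big)\le CRn^{-\alpha(p)}.
\]
The constant $C$ depends only on $p$ and $Q$. For $\sigma=\gamma$ one can take $C=C_p\|Q\|_{\rm op}^{1/2}$.
\end{theorem}

By homogeneity we assume that $\|x\|\le1$ and $|x|\le1$ on the support. For $\sigma=\gamma$ we also normalize $\|Q\|_{\rm op}=1$. From now on $\theta\sim\sigma$. Multiplicative constants may depend on $p$ and on the constants of Lemma~\ref{lem:ref}, while the exponents in the proof are absolute.

For $v,b\ge0$ put $\Phi(v,b)=\min\{\sqrt v,v/b\}$, with $\Phi(v,0)=\sqrt v$. This function is subadditive in $v$, nonincreasing in $b$, and satisfies $\Phi(w^2v,wb)=w\Phi(v,b)$. A centered random variable $\zeta$ of variance $v$ has $\E(\zeta-b)_+\le\Phi(v,b)$. We first treat strata of one size.

\begin{lemma}\label{lem:strata}
There is an absolute $\kappa\in(0,1)$ with the following property. Let $\rho\le1$ and $\nu=\frac1k\sum_{i=1}^k\nu_i$, where each $\nu_i$ is a probability measure on $\{\|x\|\le1,\ |x|\le1\}$ concentrated on a $|\cdot|$-ball of radius $2\rho$. Assume that $\rho<1/k$, or that $\nu$ gives mass at most $1/k$ to every $|\cdot|$-ball of radius $\rho$. Put
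\[
F_i(t)=\nu_i\{\ip\theta x\le t\},\qquad v(t)=\frac1k\sum_iF_i(t)(1-F_i(t)).
\]
Then for $0<s\le1$,
\[
J:=\E\int_\R\Phi\big(v(t)/k,\ \hat\nu_\theta((t-s,t])\big)\dd t\le C\rho^{1/6}k^{-1/2}\min\{1,(s\sqrt k)^{-\kappa}\}.
\]
The same holds with $(t,t+s]$ in place of $(t-s,t]$.
\end{lemma}

\begin{proof}
Choose $i$ uniformly, and then $x,x'$ independently from $\nu_i$. Given $\theta$, the number $v(t)$ is the probability that $\ip\theta x\le t<\ip\theta{x'}$. Since $|x-x'|\le4\rho$, (P1) gives
\[
\E\int v\,\dd t\le C\rho,\qquad\E v(t)\le Ce^{-t^2/4}.
\]
By the second bound and H\"older's inequality, every measurable set $E$ of pairs $(\theta,t)$ satisfies
\begin{equation}\label{eq:holder}
\E\int\sqrt v\,\one_E\,\dd t\le C\Big(\E\int v\,\one_E\,\dd t\Big)^{1/3}.
\end{equation}
In particular $J\le Ck^{-1/2}\rho^{1/3}$.

We may assume that $\Lambda=s\sqrt k\ge1$. Set $g=\Lambda^{-c_*}\ge k^{-c_*}$. It suffices to prove that
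\begin{equation}\label{eq:Jg}
J\le Ck^{-1/2}g^{a/900},
\end{equation}
because the geometric mean of the two bounds gives the lemma with $\kappa=ac_*/1800$. If $g$ exceeds a small absolute constant, or if $\rho<g^{1/3}$, then \eqref{eq:Jg} follows from the first bound. This covers the case $\rho<1/k$.

In the remaining case Theorem~\ref{thm:gap} applies. Moving $\theta$ by at most $g$ changes $G(g)$ by a factor of at most $e$, and $g\le K\rho/2$. Hence (P3) gives
\begin{equation}\label{eq:gapsigma}
\PP\big(m(K\rho/2)\ge3g^a,\ G(g)<4g^{5/4}\big)\le Cg^6\qquad\text{for every }t.
\end{equation}

We next pass from the scale $g$ to $s'=\min\{s,g\}$. Note that $s'\sqrt k\ge g\Lambda\ge1/g$. Put $f(t)=\hat\nu_\theta((t-s',t])/s'$. Both $f$ and $G(g)/(2g)$ are convolutions of $\hat\nu_\theta$ with probability densities. The difference of these densities has squared $L^2$ norm at most $C/s'$, and its Fourier transform at $\omega$ is bounded by $Cg|\omega|$. Apply Plancherel's identity. The pairs with $|x-y|\le\rho$ have $\nu\otimes\nu$-measure at most $1/k$, and for the other pairs we use (P2). This gives
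\begin{equation}\label{eq:planch}
\E\int\Big(f-\frac{G(g)}{2g}\Big)^2\dd t\le\frac C{ks'}+C\int\frac{g^2\omega^2\,\dd\omega}{(1+\rho|\omega|)^4}\le C\Big(g+\frac{g^2}{\rho^3}\Big)\le Cg.
\end{equation}

Let $E=\{f<g^{1/4}\}$. Outside $E$ the integrand of $J$ is at most $v/(ks'g^{1/4})\le k^{-1/2}g^{3/4}v$, which is enough for \eqref{eq:Jg}. The set $E$ is covered by three sets.

The first is $\{|f-G(g)/(2g)|\ge g^{1/4}\}$. By \eqref{eq:planch}, it contributes at most $Cg^{1/2}$ to $\E\int v\one_E\,\dd t$. The second is the event in \eqref{eq:gapsigma}, which contributes at most $C\int\min\{g^6,e^{-t^2/4}\}\dd t\le Cg$. The third is $\{m(K\rho/2)<3g^a\}$. There, the pairs with $|\ip\theta{x-x'}|\le K\rho/2$ account for at most $3g^a$ of $v(t)$. By (P1), its contribution is at most
\[
C\int\min\{g^a,e^{-t^2/4}\}\dd t+\E\big[|\ip\theta{x-x'}|\one_{\{|\ip\theta{x-x'}|>K\rho/2\}}\big]\le Cg^{a/2}+Ce^{-K^2/300}.
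\]
Altogether $\E\int v\one_E\,\dd t\le Cg^{a/300}$, and \eqref{eq:holder} proves \eqref{eq:Jg}. The proof for $(t,t+s]$ is identical.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Strata.} Let $\rho$ increase through the powers of $2$, from a value below $1/n$ up to $1/2$. At stage $\rho$, as long as some $|\cdot|$-ball of radius $2\rho$ has remaining mass at least $1/n$, remove a part of mass exactly $1/n$ of the remaining measure on that ball. The remaining mass is always a multiple of $1/n$, so it is exhausted at the last stage. This writes $\mu=\frac1n\sum_{i=1}^n\mu_i$ with probability measures $\mu_i$.

Suppose that $k_\rho\ge1$ strata are removed at stage $\rho$. They satisfy the hypotheses of Lemma~\ref{lem:strata}. Indeed, either this is the first stage, or the previous stage left mass less than $1/n$ in every ball of radius $\rho$.

\emph{Sampling.} Draw $x_i\sim\mu_i$ independently, and put $\mu^n=\frac1n\sum_i\delta_{x_i}$. Let $F$ and $F_n$ be the distribution functions of $\hat\mu_\theta$ and $\hat\mu^n_\theta$. Given $\theta$, the variable $F_n(t)$ has mean $F(t)$ and variance $\sum_\rho k_\rho v_\rho(t)/n^2$, where $v_\rho$ is the function $v$ of stage $\rho$.

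Since $SW_p^\sigma$ increases with $p$, we may assume that $p>1$. The monotone coupling gives the identity (compare \cite{BL})
\[
\E\,SW_p^\sigma(\mu,\mu^n)^p=p(p-1)\int_0^\infty s^{p-2}\Delta(s)\,\dd s,
\]
where
\[
\Delta(s)=\E\int_\R\big[(F(t-s)-F_n(t))_++(F_n(t)-F(t+s))_+\big]\dd t.
\]
For $s\le1$, the properties of $\Phi$ and Lemma~\ref{lem:strata} give
\[
\Delta(s)\le C\sum_\rho\rho^{1/6}\frac{\sqrt{k_\rho}}n\min\{1,(s\sqrt{k_\rho})^{-\kappa}\}\le Cn^{-1/2}\min\{1,(s\sqrt n)^{-\kappa}\}.
\]
The last step uses that each term increases with $k_\rho\le n$. For $s\ge1$ we have $\Delta(s)\le\Delta(1)\le Cn^{-(1+\kappa)/2}$. Moreover $(F(t-s)-F_n(t))_+\le\min\{F(t-s),1-F_n(t)\}$, and similarly for the other term. So (P1) also gives $\Delta(s)\le Ce^{-s^2/20}$.

Put $p_0=1+\kappa/2$ and $\bar p=\min\{p,p_0\}$. On $(0,1]$ we use $s^{p-2}\le s^{\bar p-2}$. As $0<\bar p-1<\kappa$, this range contributes at most $Cn^{-\bar p/2}$. The range $s\ge1$ contributes at most $Cn^{-(1+\kappa)/2}\log^p(n+1)\le Cn^{-\bar p/2}$. Some realization of the sample therefore has the required error.
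\end{proof}

\begin{corollary}
Let $\sigma\in\{\gamma,\gamma_S\}$ and $q>p\ge1$. For every $\mu\in\mathcal P_q(X)$,
\[
\inf_{\nu\in\mathcal A_n}SW_p^\sigma(\mu,\nu)\le C_{p,q,Q}\Big(\int\|x\|^q\dd\mu\Big)^{1/q}n^{-\alpha(p)}.
\]
\end{corollary}

\begin{proof}
Normalize the moment to $1$. Split $X$ into the unit ball and the shells $\{2^{j-1}<\|x\|\le2^j\}$. The $j$th piece has mass at most $C2^{-jq}$. Fix $0<\delta<(q-p)/p$, and put $n_j=\lfloor cn2^{-\delta j}\rfloor$ with $c$ so small that $\sum_jn_j<n$. Apply Theorem~\ref{thm:main} with $n_j$ points to the normalized $j$th piece. If $n_j=0$, move that piece to the origin. By joint convexity of $W_p^p$, the $p$th power of the error is at most $C\sum_j2^{j(p-q+\delta p)}n^{-p\alpha(p)}$.
\end{proof}

\begin{remark}
Take $X=\R^d$ and $Q=\mathrm{Id}$. Then $SW_p^\gamma$ is $(\E\|\theta\|^p)^{1/p}\ge c\sqrt d$ times the usual sliced distance with uniform unit directions. For that distance, Theorem~\ref{thm:main} gives the bound $C_pRd^{-1/2}n^{-\alpha(p)}$ for all $d$ and $n$.
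\end{remark}

\subsection{Optimality of the parametric exponent}
The next argument uses frequencies with no short additive relations, as in Rudin's construction of $\Lambda(p)$ sets \cite{Rud}.

\begin{theorem}\label{thm:half}
Let $\dim X=\infty$, $\sigma\in\{\gamma,\gamma_S\}$, $p>1$ and $\delta>0$. There is $c>0$ such that, for every large $n$, some probability measure $\mu$ on the unit ball satisfies
\[
\inf_{\nu\in\mathcal A_n}SW_p^\sigma(\mu,\nu)\ge cn^{-1/2-\delta}.
\]
\end{theorem}

\begin{proof}
Fix integers $m$ and $d$ with $2m\ge p/(p-1)$ and $d\ge4m/\delta$, and a $d$-dimensional subspace of $X$. Put $N=2n$. Draw $x_1,\dots,x_N$ independently and uniformly from the unit ball of this subspace. A union bound shows that, with positive probability,
\[
\Big|\sum_ia_ix_i\Big|\ge\eta:=cN^{-2m/d}\qquad\text{for all }a\in\mathbb Z^N\text{ with }0<\sum_i|a_i|\le2m.
\]
Fix such points, let $\mu$ be uniform on them, and put $\omega=N^{\delta/2}/\eta\le CN^\delta$. By (P2), $|\E e^{i\omega\ip\theta y}|\le CN^{-2m}$ whenever $|y|\ge\eta/2$.

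Let $\nu\in\mathcal A_n$. At least $n$ of the points $x_j$ are at distance at least $\eta/2$ from all atoms of $\nu$. Let $\varphi(\theta)$ be the sum of $e^{-i\omega\ip\theta{x_j}}$ over these points, and put $\chi(\theta)=\int e^{i\omega\ip\theta y}(\mu-\nu)(\dd y)$. Expanding the sums gives
\[
\E|\varphi|^{2m}\le m!N^m+C,\qquad|\E\varphi\chi|\ge\tfrac12-CN^{1-2m}.
\]
Also $|\chi(\theta)|\le\omega W_p(\hat\mu_\theta,\hat\nu_\theta)$. For large $n$, H\"older's inequality yields $\frac14\le CN^{1/2+\delta}SW_p^\sigma(\mu,\nu)$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} cannot hold with $p_0>2$. Indeed, if $\mu$ has two atoms at unit distance, one of them of mass $1/(2n)$, then $n$ equally weighted points have error at least $cn^{-1/p}$. We do not know whether the theorem holds with $p_0=2$.
\end{remark}

\subsection{Comparison to general reference measures}
The empirical bound $n^{-1/(2p)}$ of \cite{Han} holds for every reference measure on $S$. In that generality, no choice of points and weights has a better exponent.

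\begin{theorem}\label{thm:bad}
Let $\dim X=\infty$. There are a strictly positive probability measure $\sigma$ on $S$, a probability measure $\mu$ on the unit ball, and $c>0$ such that, for all $p\ge1$ and $n\ge2$,
\[
\inf_{\nu\in\mathcal A_n}SW_p^\sigma(\mu,\nu)\ge c\,n^{-1/(2p)}(\log n)^{-7}.
\]
\end{theorem}

\begin{proof}
We encode many Walsh coefficients in the masses between gaps. Let $k_0$ be large, and choose mutually orthogonal copies $E_k\subset X$ of $\R^k$ for $k\ge k_0$. Let the weights $w_k$ be proportional to $k^{-2}$, with sum $1$.

Put $N=2^k$ and $\tau=1/(2\sqrt{kN})$. For independent uniform signs $\epsilon_u$, indexed by the nonzero $u\in\{0,1\}^k\subset E_k$, set
\[
\mu_k=\frac1N\sum_{x\in\{0,1\}^k}\Big(1+\tau\sum_u\epsilon_u(-1)^{\ip ux}\Big)\delta_{x/\sqrt k}.
\]
By Hoeffding's inequality, $\mu_k$ is a probability measure with probability at least $1-2Ne^{-2k}$.

Let $\phi(s)$ be $2\cos\pi s$ truncated to $[-1,1]$, and put $\phi_u(y)=\phi(\sqrt k\ip uy)-1$. Then $\int\phi_u\,\dd\mu_k=\tau\epsilon_u-1$, and $\phi_u$ vanishes on all the other subspaces $E_{k'}$.

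The functions $\phi_u$ depend only on the $k$ coordinates of $\sqrt k\,y$ in $E_k$, taken modulo $2$. For $\nu\in\mathcal A_n$ with $n\le N$, round these coordinates of the atoms, and the weights, to precision $2^{-Ck}$. This shows that the vectors $(\int\phi_u\,\dd\nu)_u$ have a $w_k\tau/2$-net in the supremum norm with at most $e^{Cnk^2}$ elements.

For a fixed vector $(z_u)$, the events $|w_k(\tau\epsilon_u-1)-z_u|<w_k\tau$ are independent, and each has probability at most $1/2$. The probability that more than three quarters of them occur is at most $e^{-(N-1)/8}$. Take $n_k=\lfloor cN/k^2\rfloor$ with small $c$. By a union bound we can fix the signs so that $\mu_k$ is a probability measure and every $\nu\in\mathcal A_{n_k}$ satisfies
\begin{equation}\label{eq:walsh}
\Big|w_k\int\phi_u\,\dd\mu_k-\int\phi_u\,\dd\nu\Big|\ge\frac{w_k\tau}2\qquad\text{for at least a quarter of the $u$.}
\end{equation}

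Let $\sigma_k$ be uniform on the directions $u/\|u\|$ in $E_k$, and let $\sigma_0$ be any strictly positive probability measure on $S$. Define
\[
\mu=\sum_kw_k\mu_k,\qquad\sigma=\frac12\sigma_0+\frac12\sum_kw_k\sigma_k.
\]
Under $\mu$, the number $\sqrt k\ip uy$ is an integer. The function $\phi$ is constant within distance $1/3$ of each integer, and $\sqrt k\|u\|\le k$. For $\theta=u/\|u\|$ this gives
\[
\Big|\int\phi_u\,\dd(\mu-\nu)\Big|\le2(3k)^pW_p^p(\hat\mu_\theta,\hat\nu_\theta).
\]
By \eqref{eq:walsh}, we obtain $SW_p^\sigma(\mu,\nu)^p\ge w_k^2\tau(3k)^{-p}/32$ for all $\nu\in\mathcal A_{n_k}$.

Given $n\ge2$, choose the least $k\ge k_0$ with $n_k\ge n$. Then $k\le C\log n$ and $N\le Cnk^2$. The last bound is at least $cn^{-1/2}k^{-11/2}(3k)^{-p}$, and taking $p$th roots finishes the proof.
\end{proof}

\end{document}
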